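# Manifolds with Eigenvalue Gaps of Optimal Order for Frequency Difference Threshold Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few eigenvalue groups a Laplace–Beltrami operator can have. The number $N(\alpha)$ of groups separated by gaps larger than $\alpha$ enters the stability bound of Wang, Ruiz, Eisen and Ribeiro for wireless policies parametrized by manifold neural networks. They control it through a gap estimate that fails on round spheres. We prove that every closed manifold of dimension $d\ge2$ carries smooth metrics, dense in the uniform topology, on which the estimate is true: $\lambda_{k+1}-\lambda_k\le Ck^{2/d-1}$ for all $k$, with $C$ depending on the metric. No metric admits a bound of smaller order. For $d\ge3$ these metrics have $N(\alpha)\asymp\alpha^{-d/(d-2)}$ as $\alpha\to0$, and no closed manifold has $N(\alpha)=o(\alpha^{-d/(d-2)})$. The main step cancels the WKB corrections along a closed geodesic, to any prescribed finite order, using the metric alone.

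## 1. Introduction

Wang, Ruiz, Eisen and Ribeiro [1] model a large wireless network as a manifold and its resource allocation policy as a manifold neural network (MNN). Their filters treat eigenvalues within $\alpha$ of each other as a group, and their stability bound grows linearly with the number of groups. To make this number finite, [1, Proposition 1] asserts a statement equivalent to

$$\lambda_{k+1}-\lambda_k=O(k^{2/d-1}).\tag{1}$$

The assertion reappears for $d>2$ in [2]. It amounts to differentiating Weyl's law, and it is false on the round sphere. This leaves open whether any smooth closed manifold satisfies it.

Estimate (1) asks that *every* gap be at most a constant times the mean spacing. The general bound is $O(k^{1/d})$ [3]. Finitely many eigenvalues can be prescribed [4], but this gives no control of the remaining ones. On irrational flat tori, gaps tend to zero for $d\ge9$ [5] and for $d\ge5$ [6], with rates that do not reach the mean spacing [7]. For generic tori, the Berry–Tabor conjecture [8] predicts Poisson statistics and hence the failure of (1). Its pair correlation form was recently proved for Diophantine boxes in dimension three [9]. We know of no published example satisfying (1) in any dimension $d\ge3$.

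In this paper we obtain (1) on every closed manifold of dimension $d\ge2$, by a uniformly small change of the metric inside any given ball. Specifically, we insert a closed waveguide whose frequencies depend linearly on $d$ integers, as the levels of a harmonic oscillator do. Such levels are known to be very evenly spaced when the coefficients form a basis of a real number field [10, 11].

Several ingredients are classical. Quasimodes along closed geodesics and their normal forms are developed in [12, 13]. Rotationally symmetric media that focus rays perfectly include the surfaces of Zoll and Tannery [14] and absolute optical instruments [15]. Perfect focusing of rays, however, leaves wave corrections of order one in the eigenvalues, which exceed the mean spacing when $d\ge3$. Our contribution is to cancel these corrections to any finite order, on a fixed open set of rays, without adding a potential or a density.

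Section 2 recalls the role of eigenvalue groups. Section 3 states the lower bounds and the matching construction, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Eigenvalue Groups in Resource Allocation

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. By Nash's theorem it is an embedded submanifold of Euclidean space, as required in [1]. Its Laplace–Beltrami operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. Weyl's law states that

$$\lambda_k\sim c_Wk^{2/d},\qquad c_W=4\pi^2\big(C_d\operatorname{Vol}(\mathcal M)\big)^{-2/d},\tag{2}$$

where $C_d$ is the volume of the unit ball.

**Definition 1 (Groups and FDT filters [1]).** Cut the spectrum at every gap larger than $\alpha$. The number of resulting groups is

$$N(\alpha)=1+\#\{k:\lambda_{k+1}-\lambda_k>\alpha\}.$$

A filter $h(\mathcal L)$ is an $\alpha$-frequency difference threshold ($\alpha$-FDT) filter with tolerance $\Delta$ if $h$ varies by at most $\Delta$ on each group.

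Consider an MNN with $L$ layers, $F$ features and $B$-Lipschitz FDT filters, and an absolute perturbation of $\mathcal L$ of size $\epsilon<\alpha$. Under its normalization and tolerance assumptions, [1, Theorem 1] bounds the change of the policy on an input $f$ by

$$LF^{L-1}\left(\frac{\pi N(\alpha)}{\alpha-\epsilon}+B\right)\epsilon\|f\|.\tag{3}$$

On the unit sphere the distinct eigenvalues are $\ell(\ell+d-1)$, with gaps $2\ell+d$. Thus (1) fails there, and $N(\alpha)=\infty$ for every $\alpha$. We determine how small the order of the factor $N(\alpha)$ in (3) can be. None of our proofs uses (3).

## 3. Spectrum Separation Analysis

### 3.1 Lower bounds

Weyl's law does give lower bounds.

**Proposition 1.** *Every $(\mathcal M,g)$ satisfies*

$$\limsup_{k\to\infty}k^{1-2/d}(\lambda_{k+1}-\lambda_k)\ge 2c_W/d.$$

*If $d=2$, then $N(\alpha)=\infty$ for $\alpha<c_W$. If $d\ge3$, then*

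$$\limsup_{\alpha\to0}\alpha^{d/(d-2)}N(\alpha)\ge(2c_W/d)^{d/(d-2)}.$$

*Proof.* Summing the gaps and comparing with (2) gives the first claim, and the second follows from it.

For the third, suppose $N(\alpha)\le(A/\alpha)^{d/(d-2)}$ for small $\alpha$. List the positive gaps as $G_1\ge G_2\ge\cdots\to0$. Since $N(\alpha)>i$ when $\alpha<G_i$, we have $G_i\le Ai^{2/d-1}$ for large $i$. Hence $\lambda_{k+1}\le\sum_{i\le k}G_i\le(Ad/2+o(1))k^{2/d}$, and (2) gives $A\ge2c_W/d$. ∎

### 3.2 Manifolds with gaps of optimal order

Our main result shows that these orders are attained.

**Theorem 1 (Gaps of optimal order).** *Let $(\mathcal M,g_0)$ be closed of dimension $d\ge2$, let $O\subset\mathcal M$ be nonempty and open, and let $0<\eta<1$. There are a smooth metric $g$ and a constant $C$ such that*

$$g=g_0\ \text{outside }O,\qquad(1-\eta)g_0\le g\le(1+\eta)g_0,\tag{4}$$

*and the eigenvalues of $g$ satisfy*

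$$\lambda_{k+1}-\lambda_k\le Ck^{2/d-1}\qquad\text{for all }k\ge1.$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *If $d\ge3$, this metric has $N(\alpha)\asymp\alpha^{-d/(d-2)}$ as $\alpha\to0$. Every $\alpha$-FDT filter on it is within $\Delta$, in operator norm, of a multiple of the identity plus an operator of rank at most $(C/\alpha)^{d/(d-2)}$.*

*Proof.* All eigenvalues with index $k\ge(C/\alpha)^{d/(d-2)}$ lie in one group. This gives the upper bound and the claim about filters. By (2), the gaps with $n\le k<2n$ sum to at least $cn^{2/d}$ for large $n$. Each is at most $Cn^{2/d-1}$, so at least $cn/(2C)$ of them exceed $\frac c2n^{2/d-1}$. This gives the lower bound. ∎

Thus the exponent in [1, Proposition 1] is achievable on every closed manifold of dimension $d\ge3$ and can be improved on none. The corollary concerns the size of the bound (3). It does not say that an MNN attains that bound.

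### 3.3 Waveguides with linear frequencies

Theorem 1 follows from a more precise description of part of the spectrum.

**Theorem 2 (Oscillator frequencies).** *Under the hypotheses of Theorem 1, let $K\ge1$. There exist a smooth metric satisfying (4), a positive $\mathbb Q$-basis $\omega_1=1,\omega_2,\dots,\omega_d$ of $\mathbb Q(2^{1/d})$, constants $A,C,\delta_0>0$ and real $A',A''$ such that*

$$\operatorname{dist}\Big(\big(A\textstyle\sum_i\omega_in_i+A'\big)^2-A'',\ \operatorname{spec}\mathcal L\Big)\le Cn_1^{-K}\tag{5}$$

*for all integers $n_1\ge1$ and $0\le n_2,\dots,n_d\le\delta_0n_1$.*

*Proof.* See Appendix B. ∎

The waveguide is assembled from segments that reproduce an incoming wave up to a scalar phase. To describe them, put $\gamma_j=(j-1)/2$ and write the round metric near a great circle of $S^j$ as

$$g_1=ds^2,\qquad g_j=dy_j^2+\cos^2y_j\;g_{j-1}.$$

The great circle is the *axis* $y=(y_2,\dots,y_j)=0$.

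We work with polynomially bounded families of smooth functions depending on a large parameter $\nu$, uniformly in any auxiliary indices. A family is *negligible* if it is locally $O(\nu^{-\infty})$ with all derivatives. We write $\operatorname{WF}$ for the semiclassical wavefront set with parameter $1/\nu$, and use two standard facts [16]:

- If $(\mathcal L+\gamma_j^2-\nu^2)u$ is negligible, then $\operatorname{WF}(u)$ lies in the unit cotangent bundle and is invariant under the geodesic flow.
- A semiclassical pseudodifferential operator whose full symbol vanishes near $\operatorname{WF}(u)$ maps $u$ to a negligible family.

**Definition 2 (Beam).** A $\delta$-beam is a family of solutions of $(\mathcal L_{g_j}+\gamma_j^2-\nu^2)u=0$ on $\mathbb R\times\{|y|<1\}$, bounded in $L^2_{\rm loc}$, with

$$\operatorname{WF}(u)\subset\Gamma_\delta:=\{(s,y,\xi):|y|\le\delta,\ |\xi-ds|\le\delta\}.$$

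**Proposition 2 (Delay lines).** *Let $j\ge2$ and $K\ge1$. For every $T$ in some nonempty open interval of positive numbers, there are $\theta\in\mathbb R$, $\rho>0$ and a smooth metric $\tilde g$ on $\mathbb R\times\{|y|<\rho\}$ with the following properties.*

1. *It equals $g_j$ on the axis, and also for $s$ outside a compact subset of $(0,T)$.*
2. *For every $\rho'\in(0,\rho)$ there is $\delta>0$ such that each $\delta$-beam $u$ has a continuation $\tilde u$ supported in $|y|\le\rho'$. Up to negligible terms, $\tilde u=u$ near $s=0$ and $\tilde u=e^{i(T\nu+\theta)}u(s-T,y)$ near $s=T$. Moreover,*
$$\|(\mathcal L_{\tilde g}+\gamma_j^2-\nu^2)\tilde u\|_{L^2(0\le s\le T)}=O(\nu^{-K}).$$

*Proof.* See Appendix C. ∎

The width $\delta$ does not shrink with $\nu$. This is why (5) holds on a full cone of integers, and why Theorem 1 has no loss in the exponent.

## 4. Conclusions

We have shown that the gap estimate behind FDT filtering, although false in general, holds for a uniformly dense set of smooth metrics on every closed manifold of dimension at least two. Its order is optimal, and so is the resulting order of $N(\alpha)$ for $d\ge3$. The constants are not explicit. We make no claim about generic metrics or about approximation in $C^\infty$.

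## Appendix A. Proof of Theorem 1

Take the metric of Theorem 2 with $K=d$. We use a classical transference argument [11].

A fixed integer multiple of $\sum\omega_in_i$ is an algebraic integer. For $n\ne0$ its norm has modulus at least one, and its other conjugates are $O(|n|)$. Therefore $|\sum\omega_in_i|\ge c|n|^{1-d}$.

For $Q\ge1$ consider the lattice of determinant one

$$\Big\{\big(Q^{d-1}\textstyle\sum_i\omega_in_i,\ n_2/Q,\dots,n_d/Q\big):n\in\mathbb Z^d\Big\}.$$

A nonzero vector of supremum norm $t<1$ has $(n_2,\dots,n_d)\ne0$ and $|n|=O(tQ)$. The preceding inequality gives $t\ge c't^{1-d}$, so the shortest vector is bounded below independently of $Q$. By Minkowski's second theorem, the covering radius is at most some $C_0$ independent of $Q$.

Approximating the point $(Q^{d-1}x,C_0,\dots,C_0)$ gives integers with

$$\Big|\sum_i\omega_in_i-x\Big|\le C_0Q^{1-d},\qquad0\le n_2,\dots,n_d\le2C_0Q.$$

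For large $x$, let $Q$ be a small fixed multiple of $x$. Then $n_1\asymp x$ and $n_i\le\delta_0n_1$ for $i\ge2$. By (5), the number $\lambda=(Ax+A')^2-A''$ is within $O(x^{2-d})=O(\lambda^{1-d/2})$ of the spectrum.

Every large $\lambda$ has this form. Taking $\lambda$ to be the midpoint of a gap and using (2) proves the theorem for large $k$. Enlarging $C$ covers the remaining $k$. ∎

## Appendix B. Proof of Theorem 2

**Explicit beams.** For large $\mu$, the Pöschl–Teller operator

$$-\partial_y^2+(\mu^2-\tfrac14)\sec^2y\quad\text{on }(-\pi/2,\pi/2)\tag{6}$$

has spectrum $\{(\mu+n+\frac12)^2:n\ge0\}$. Its eigenfunctions are $(\cos y)^{\mu+1/2}C_n^{(\mu+1/2)}(\sin y)$, where $C_n$ denotes a Gegenbauer polynomial.

Given $\nu$ and $n_2,\dots,n_d$, put $\nu_d=\nu$ and $\nu_{i-1}=\nu_i-n_i-\frac12$. Let $f_i$ be the $L^2$-normalized eigenfunction with $\mu=\nu_{i-1}$ and $n=n_i$, and let $Y_i=(\cos y_i)^{-\gamma_i}f_i(y_i)$. For any manifold $X$ of dimension $i-1$, separation of variables in $dy_i^2+\cos^2y_i\,g_X$ gives

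$$(\mathcal L+\gamma_i^2-\nu_i^2)(Y_iu)=\sec^2y_i\;Y_i\,(\mathcal L_X+\gamma_{i-1}^2-\nu_{i-1}^2)u.\tag{7}$$

Hence $u_j=e^{i\nu_1s}Y_2\cdots Y_j$ solves the round equation in dimension $j$ with parameter $\nu_j$.

By ellipticity, $f_i$ is microlocalized where $\xi^2+(\nu_{i-1}/\nu_i)^2\sec^2y=1$. So $u_j$ is a $\delta$-beam whenever $\max_i n_i/\nu$ is at most a sufficiently small constant. Also,

$$\int\tan^2y\,|f_i|^2\,dy\le\frac{\nu_i^2}{\nu_{i-1}^2-1/4}-1.$$

Decreasing that constant therefore puts most of the mass of $f_i$ in any prescribed neighborhood of zero.

**The metric.** For each $j=2,\dots,d$, take a $j$-dimensional delay line with length $T_j$ and phase $\theta_j$. For $j=1$, take an interval of any length $T_1>0$, with $\theta_1=0$ and $\tilde u_1=u_1$.

Raise each segment to dimension $d$ by applying $g_X\mapsto dy_i^2+\cos^2y_i\,g_X$ for $i=j+1,\dots,d$. All segments now equal $g_d$ near their ends. Joining them cyclically gives a smooth metric $g_*$ on a thin solid torus. Its axis has length $\tau=\sum T_j$, and $g_*=ds^2+|dy|^2$ on the axis.

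Set $\omega_i=(T_1+\dots+T_{i-1})/2\pi$ for $i\ge2$. As the lengths vary, $(\omega_2,\dots,\omega_d)$ ranges over an open set. We can therefore choose each $\omega_i$ to be a positive rational multiple of $2^{(i-1)/d}$.

**Quasimodes.** On segment $j$, use $\tilde u_jY_{j+1}\cdots Y_d$, multiplied by the phases accumulated in the earlier segments. Consecutive pieces agree near their junction up to negligible terms. The last piece agrees with the first provided that

$$\sum_j(T_j\nu_j+\theta_j)=\tau\nu-2\pi\sum_{i\ge2}\omega_i(n_i+\tfrac12)+\sum_j\theta_j=2\pi n_1.$$

This says that $\nu=\frac{2\pi}{\tau}\sum_i\omega_in_i+\text{const}$.

Fix any neighborhood of the axis, and then take $\delta_0$ small. Patching the pieces and cutting off to that neighborhood introduces only negligible errors. By (7) and Proposition 2, the resulting function $U$ satisfies

$$\|(\mathcal L_{g_*}+\gamma_d^2-\nu^2)U\|=O(\nu^{-K}),\qquad\|U\|\ge c>0.$$

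The lower bound comes from segment 1.

**Insertion.** Choose an embedded circle in $O$ with an orthonormal frame for its normal bundle. Rescale $g_*$ so that its axis has the same length as this circle. In normal tube coordinates the two metrics agree on the axis. Interpolating between them with a cutoff in a sufficiently thin tube gives a smooth $g$ that satisfies (4) and equals the rescaled $g_*$ near the axis.

Choose the quasimodes to be supported there and extend them by zero. Since $\nu\asymp n_1$, the spectral theorem gives (5). The finitely many small indices are absorbed in $C$. ∎

## Appendix C. Proof of Proposition 2

We send the beam through a sequence of deformed hemispheres. Each multiplies its spherical harmonics by phases, and we choose the deformations so that the sum of these phases is linear. Put $p=j-1$ and fix an integer $J\ge1$ with $2J\ge K$.

### C.1 The phase of one cap

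A *profile* is a smooth positive function $b$ on $(1,\infty)$ that equals $b_\circ(x)=1/(2x\sqrt{x-1})$ outside a compact set. Define $V(r)$ by $r=\int_1^{V(r)}b(x)\,dx$. The corresponding *cap* has metric

$$dr^2+V(r)^{-1}g_{S^p}.$$

The profile $b_\circ$ gives $V=\sec^2r$, the round hemisphere. Every cap is round near its pole and near its equator $r=0$. We extend it slightly past the equator, and call a thin round band $|r|<r_0$ its *collar*.

Let $\varphi_\ell$ be a spherical harmonic of degree $\ell$ on $S^p$. Put $\mu=\ell+\gamma_p$, $\hbar=1/\mu$ and $E=\nu^2/\mu^2$. For $u=V^{p/4}v(r)\varphi_\ell$, the equation $(\mathcal L+\gamma_j^2-\nu^2)u=0$ becomes

$$-\hbar^2v''+qv=Ev,\qquad q=V+\hbar^2W,\qquad W=V^{p/4}(V^{-p/4})''-\gamma_p^2V+\frac{p^2}4.\tag{8}$$

Throughout, $E$ ranges over a compact interval $I\subset(1,\infty)$ centered at $2$.

The WKB wavenumber is the formal solution $\kappa=\sum_m\hbar^{2m}\kappa_m$, with $\kappa_0=\sqrt{E-V}$, of

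$$\kappa^2=E-q+\hbar^2\kappa^{1/2}(\kappa^{-1/2})''.\tag{9}$$

By induction, $\kappa_m$ is a linear combination, with universal coefficients, of terms

$$(E-V)^{\frac12-m-l}\prod_{i=1}^lV^{(a_i)}\prod_{i=1}^{l'}W^{(a_i')},\qquad a_i\ge1,\quad\sum a_i+\sum(a_i'+2)=2m.\tag{10}$$

Define

$$S_m[b](E)=2\operatorname{f.p.}\int_0^{V^{-1}(E)}\kappa_m\,dr.$$

The finite part means that each half-integer power $(E-V)^a$ is read as the distribution $(E-V)_+^a$. Differentiation and integration by parts then produce no boundary terms at the turning point. Since $V'>0$ there, $S_m$ depends smoothly on $E$ and on smooth variations of $V$.

In the collar, $\kappa$ is even in $r$ and independent of $b$. Fix an even Borel sum there and put

$$e_\pm(r)=\Big(\frac{\kappa(0)}{\kappa(r)}\Big)^{1/2}\exp\Big(\pm i\mu\int_0^r\kappa\Big),\qquad\text{so that }e_-(r)=e_+(-r).$$

The next lemma is the classical connection formula of Dunham and Cherry [17, 18]. We include the argument.

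**Lemma 1.** *For large real $\mu$ and $E\in I$, there is a polynomially bounded $v$ that vanishes near the pole and solves (8) up to a negligible error. In the collar it equals $e_++e^{i\Psi}e_-$ up to a negligible term, where*

$$\Psi\sim-\frac\pi2+\sum_{m\ge0}\mu^{1-2m}S_m[b](E).$$

*For the round cap, $S_0=\pi(\sqrt E-1)$ and $S_m=0$ for all $m\ge1$.*

*Proof.* The function $(\zeta')^{-1/2}\operatorname{Ai}(\hbar^{-2/3}\zeta)$ solves (8) if

$$\zeta\zeta'^2+\hbar^2(\zeta')^{1/2}\big((\zeta')^{-1/2}\big)''=q-E.$$

Seek $\zeta\sim\sum\hbar^{2m}\zeta_m$. The equation $\zeta_0\zeta_0'^2=V-E$ has a smooth solution with $\zeta_0'>0$, because the turning point is simple. In the coordinate $t=\zeta_0$, each later equation has the form $(1+2t\partial_t)\zeta_m=H_m$ with $H_m$ smooth. It has the smooth solution $\int_0^1H_m(t\sigma^2)\,d\sigma$. Take a Borel sum and cut off in the region $V>\max I$, where the Airy function is negligible.

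For $z\to\infty$ one has [19]

$$\operatorname{Ai}(-z)=(\pi\vartheta'(z))^{-1/2}\cos(\vartheta(z)-\pi/4),\qquad\vartheta(z)\sim\tfrac23z^{3/2}\Big(1+\sum_{m\ge1}\vartheta_mz^{-3m}\Big).$$

Where $V<E$, the solution is therefore proportional to $\kappa^{-1/2}\cos(\mu\phi-\pi/4)$, with $\phi=\hbar\vartheta(-\hbar^{-2/3}\zeta)$ and $\kappa\sim-\phi'$. Each coefficient $\phi_m$ in the expansion of $\phi$ is a half-integer power of $E-V$ times a smooth function. Hence $2\phi_m(0)=S_m$. Expanding the cosine and normalizing gives the formula, with $\Psi=2\mu\phi(0)-\pi/2$.

For the round cap, direct integration gives $S_0$, and (8) is the eigenvalue equation of (6). Suppose $m\ge1$ is the least index with $S_m\not\equiv0$, and take a compact subinterval of $I$ on which $S_m\ne0$. For each large $\mu$, choose $E$ in it with $\Psi\in\pi\mathbb Z$.

Then $v$ extends by reflection to an even or odd quasimode of (6). The spectrum of (6) forces $\pi(\nu-\mu)-\pi/2\in\pi\mathbb Z+O(\mu^{-\infty})$. Subtracting this from $\Psi$ gives $\mu^{1-2m}S_m(E)=O(\mu^{-1-2m})$, a contradiction. ∎

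We also need two identities for $R=1/\kappa=\sum\hbar^{2m}R_m$, familiar from [20]. Since $R$ is a product of two formal solutions of (8),

$$\hbar^2R'''+4(E-q)R'-2q'R=0.\tag{11}$$

Let a dot denote a variation of $V$ supported away from the equator and the pole. Differentiating (9) gives $2\dot\kappa=-R\dot q+\frac{\hbar^2}2\big(R(\dot R/R)'\big)'$. Thus $S=\sum\hbar^{2m}S_m$ satisfies

$$\dot S=-\operatorname{f.p.}\int R\,\dot q\,dr.\tag{12}$$

### C.2 Cancelling the corrections

**Lemma 2.** *If $I$ is short enough, there are $\beta\in2\pi\mathbb Z$ and a nonempty open interval of values $T$ with the following property. For each such $T$ there is an even number of profiles $b_1,\dots,b_M$ satisfying, on $I$,*

$$\sum_iS_0[b_i]=T\sqrt E-\beta,\qquad\sum_iS_m[b_i]=0\quad(1\le m\le J).\tag{13}$$

*Proof.* For $1\le m\le J$ put

$$D_m=\partial_x^2+\frac{(2m+1)p}{x}\,\partial_x+\frac{(m^2-\frac14)p^2}{x^2}.$$

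Let $G_m(\cdot,x')$ solve $D_mG_m=0$ with value $0$ and derivative $-1$ at $x'$. Choose a compact interval $I'\subset(1,\infty)$ around $2$ so short that $\partial_xG_m<0$ on $I'\times I'$ for all these $m$. Take $I$ inside its interior.

Let $\Sigma$ be the additive semigroup generated by the vectors $(S_0[b],\dots,S_J[b])$ in the real Fréchet space $C^\infty(I)^{J+1}$. Let $\mathcal V$ be the plane of vectors $(T\sqrt E-\beta,0,\dots,0)$. We show that $\mathcal V$ meets the interior of $\Sigma$.

*Step 1: $\Sigma$ has an interior point.* Use $x=V$ as the integration variable, so that $dr=b\,dx$ and $\partial_r=b^{-1}\partial_x$. Integrate each term (10) by parts $m+l$ times. Any two profiles agree near $x=1$, so

$$S_m[b](E)-S_m[b^*](E)=\int\big(P_m[b]-P_m[b^*]\big)(x)\,(E-x)_+^{1/2}\,dx\tag{14}$$

for a differential expression $P_m$, with $P_0[b]=2b$.

A term (10) contributes at most $3m-l'$ derivatives of $b$ in total. When $l'=0$, it contributes exactly $3m$, is homogeneous of degree $1-2m$ in $b$, and has no explicit dependence on $x$. Consequently

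$$P_m[b]=c_m\,b^{-2m}b^{(3m)}+\text{terms involving only lower derivatives of }b.\tag{15}$$

We claim that $c_m\ne0$. To compute it for $m\ge1$, we may omit $W$ and take $b=1$ on an interval. Vary $V$ by a function $\psi$ supported there, so that $\dot b=-\psi'$. The other monomials in (15) are then at least quadratic in derivatives of $b$, and (14) gives

$$\dot S_m=-c_m\int\psi^{(3m+1)}(x)\,(E-x)_+^{1/2}\,dx.$$

On this interval $R_m=\varrho_m(E-x)^{-1/2-3m}$. Here $\varrho_0=1$, and (11) gives

$$12m\,\varrho_m=-(3m-\tfrac52)(3m-\tfrac32)(3m-\tfrac12)\,\varrho_{m-1}.$$

So $\varrho_m\ne0$, and (12) shows that $\dot S_m$ is not identically zero. This proves the claim.

Now choose profiles $b_0^*,\dots,b_J^*$ that equal distinct constants on $I'$. Given a small $(\psi_0,\dots,\psi_J)\in C^\infty(I)^{J+1}$, extend its components to small functions compactly supported in the interior of $I'$. Abel inversion gives smooth functions $f_m$ with $f_m*x_+^{1/2}=\psi_m$. They are small on $I'$ and vanish near its left endpoint. By (14), it suffices to solve

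$$\sum_{i=0}^J\big(P_m[b_i]-P_m[b_i^*]\big)=f_m\quad\text{on }I',\qquad0\le m\le J,\tag{16}$$

with $b_i=b_i^*$ near and to the left of that endpoint.

Differentiate equation $m$ exactly $3(J-m)$ times. By (15), the result is a system of order $3J$ with leading matrix $(c_mb_i^{-2m})_{m,i}$. This is a Vandermonde matrix with rescaled rows, so it is invertible near the $b_i^*$.

Start at the left endpoint with the initial data of the $b_i^*$. For small $f_m$, continuous dependence gives a smooth positive solution on all of $I'$. By uniqueness it equals $(b_i^*)$ near the endpoint, so integrating back yields (16). Extend each $b_i$ to a profile on the right of $I'$, which does not affect $S_m$ on $I$. Thus $\Sigma$ contains an open set.

*Step 2: a continuous linear functional that vanishes on $\mathcal V$ and is nonnegative on $\Sigma$ is zero.* Such a functional is given by distributions $\Lambda_0,\dots,\Lambda_J$ supported in $I$. The quantity

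$$\mathcal F[b]=\sum_m\langle\Lambda_m,S_m[b]\rangle$$

is nonnegative, and it vanishes at $b_\circ$ by Lemma 1. Suppose the functional is nonzero, and let $m$ be the largest index with $\Lambda_m\ne0$.

If $m=0$, then $\mathcal F$ is affine in $b$ and has a minimum at $b_\circ$. Its variation vanishes, so $\langle\Lambda_0,(E-x)_+^{1/2}\rangle=0$ as a distribution in $x>1$. Abel inversion gives $\Lambda_0=0$, a contradiction.

Let $m\ge1$. The Hessian of $\mathcal F$ with respect to $V$ is nonnegative at the round cap. Evaluate it on $(\psi,\bar\psi)$, where $\psi=\chi(r)e^{itr}$ and $\chi\in C_c^\infty(0,\pi/2)$ is real. By (12),

$$\ddot S(\psi,\bar\psi)=-\operatorname{f.p.}\int\big(\dot R[\psi]\,\dot q[\bar\psi]+R\,\ddot q[\psi,\bar\psi]\big)\,dr.$$

The exponentials cancel, and the coefficient of $\hbar^{2n}$ is a polynomial in $t$ of degree at most $2n$. Keeping only the terms $\hbar^{2n}t^{2n}$, we obtain from (8) and the linearization of (11)

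$$\dot q\simeq\Big(1+\frac{p\hbar^2t^2}{4V}\Big)\psi,\qquad\ddot q\simeq\frac{p^2\hbar^2t^2}{8V^2}\chi^2,\qquad\dot R\simeq\frac{2(E-V)^{-1/2}}{4(E-V)-\hbar^2t^2}\,\dot q.$$

The last fraction is expanded as a formal series. The coefficient of $t^{2m}$ in $\ddot S_m(\psi,\bar\psi)$ is therefore

$$-\frac1{2\cdot4^m}\operatorname{f.p.}\int\chi^2\,(E-V)^{-m-3/2}\Big(1+\frac{p(E-V)}V\Big)^2dr.\tag{17}$$

Letting $t\to\infty$ shows that the pairing of (17) with $\Lambda_m$ is nonnegative for every $\chi$.

Define the distribution $Z(x)=-\langle\Lambda_m,(E-x)_+^{1/2-m}\rangle$. Expanding the square in (17), this nonnegativity says that $\sigma=D_mZ$ is a nonnegative measure on $(1,\infty)$. Since $Z$ vanishes to the right of $I$, variation of constants gives

$$Z'(x)=\int_{x'>x}\partial_xG_m(x,x')\,d\sigma(x')\le0$$

in the interior of $I'$. Next, $x_+^{-m-1/2}*x_+^{m-3/2}$ is a nonzero multiple of the Dirac mass, so

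$$\Lambda_m(E)=c\int_{x>E}(x-E)^{m-3/2}Z'(x)\,dx,\qquad c\ne0.$$

The kernel is positive and locally integrable. The left side vanishes on the part of $I'$ to the left of $I$. Since $Z'\le0$, it follows that $Z'=0$ almost everywhere to the right of some point of that part. The same formula now gives $\Lambda_m=0$, a contradiction.

*Step 3: conclusion.* We use a separation argument that is standard for semigroups [21]. Let $\mathcal U$ be the interior of $\Sigma$, so that $\mathcal U+\Sigma\subset\mathcal U$.

If the convex hull of $\mathcal U$ missed $\mathcal V$, the Hahn–Banach theorem would give a functional that vanishes on $\mathcal V$ and is positive on $\mathcal U$. Evaluating it on $X+nX'$, with $X\in\mathcal U$, $X'\in\Sigma$ and $n\to\infty$, would show that it is nonnegative on $\Sigma$. This contradicts Step 2.

Hence $\sum t_iX_i\in\mathcal V$ for some $t_i>0$ and $X_i\in\mathcal U$. For large $n$, the vectors $X_i'=nt_iX_i/\lceil nt_i\rceil$ lie in $\mathcal U$, and $\sum\lceil nt_i\rceil X_i'\in\mathcal U\cap\mathcal V$.

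Thus (13) is solvable for an open set of pairs $(T,\beta)$. Choose $\beta\in2\pi\mathbb Q$ together with an open interval of $T$. Repeating each list of profiles a fixed even number of times makes $\beta\in2\pi\mathbb Z$ and $M$ even. ∎

### C.3 Construction of the delay line

**The metric.** Take the caps of Lemma 2 and append a round cap numbered $M+1$. Start a unit speed geodesic on the equator of cap 1, directed inward, with angular momentum $2^{-1/2}$. It turns where $V=2$ and returns to the equator. Continue it into the next cap through the collar isometry $r\mapsto-r$, and repeat.

The length and the angle swept in one cap are the derivatives $\partial_\nu$ and $-\partial_\mu$ of

$$\mu S_0=2\int\sqrt{\nu^2-\mu^2V}\,dr.$$

By (13), the total length is $T$, which is therefore positive, and the total angle is $\beta\in2\pi\mathbb Z$. In collar coordinates, the geodesic thus enters cap $M+1$ with its initial position and velocity.

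Choose an orthonormal normal frame along the geodesic that is parallel near both ends and has equal end values in collar coordinates. This is possible because the $M$ gluings reverse orientation an even number of times.

On the round sphere, the coordinates $(s,y)$ are the normal exponential map in a parallel frame, composed with a fixed change of variable $y\mapsto y+O(|y|^2)$. Use the same formula along our geodesic, and pull the cap metrics back to $|y|<\rho$ for small $\rho$. The pullback equals $g_j$ on the axis and near both ends. Extending it by $g_j$ defines $\tilde g$ and proves property 1.

**The incoming wave.** Let $u$ be a $\delta$-beam with $\delta$ small. After a cutoff in $y$, regard it as a solution, up to a negligible error, on the first collar. Its wavefront set has angular momentum close to $2^{-1/2}$, so the harmonics with $E\notin I$ have a negligible sum.

Each remaining harmonic solves (8) up to a negligible error, so it is a combination of $e_+$ and $e_-$. The $e_-$ coefficients are negligible, as one sees by applying a semiclassical cutoff to negative radial momenta. Up to a negligible term,

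$$u=V^{p/4}\sum_{\ell:\,E\in I}e_+\varphi_\ell,\qquad\sum_\ell\|\varphi_\ell\|^2=O(1).$$

**Propagation.** Let $v_i$ and $\Psi_i$ be given by Lemma 1 for cap $i$. Both depend on $\ell$ and $\nu$. For $1\le i\le M$ set

$$U_i=V_i^{p/4}\sum_\ell e^{i(\Psi_1+\dots+\Psi_{i-1})}\,v_i\,\varphi_\ell.$$

This solves the equation on cap $i$ up to a negligible error. The inward part of $U_1$ is $u$. Under $r\mapsto-r$, the outward part of $U_i$ is the inward part of $U_{i+1}$.

Every geodesic in $\operatorname{WF}(U_i)$ has angular momentum $E^{-1/2}$ for some $E\in I$, and so entered through the collar. By flow invariance and induction, $\operatorname{WF}(U_i)$ is within $o(1)$ of the cotangent lift of our geodesic as $\delta\to0$.

Within a cap this lift is an embedded arc, since $(r,\dot r)$ determines the point on it. Hence, for small fixed $\rho$, the wavefront set of the pullback of $U_i$ meets $\Gamma_\rho$ only inside $\Gamma_{\delta'}$, where $\delta'\to0$ as $\delta\to0$. Apply a semiclassical cutoff supported in $\Gamma_\rho$ and equal to the identity on $\Gamma_{\rho/2}$. This removes any branches caused by self-crossings and creates only negligible errors. The resulting pieces agree, up to negligible terms, near each intermediate equator crossing.

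**The outgoing wave.** By Lemma 1 and (13),

$$\Psi_1+\dots+\Psi_M=T\nu-\beta(\ell+\gamma_p)-M\pi/2+O(\nu^{-2J-1}),$$

uniformly in $\ell$. Put $\theta=-\beta\gamma_p-M\pi/2$. Since $\beta\ell\in2\pi\mathbb Z$, orthogonality of the harmonics shows that, near $s=T$, the last piece differs from $e^{i(T\nu+\theta)}u(s-T,y)$ by $O(\nu^{-2J})$ in $H^1$.

Patch the pieces with a partition of unity in $s$, switching to this last expression just before $s=T$. The commutator of $\mathcal L$ with a cutoff has order one, so the total error is $O(\nu^{-2J})=O(\nu^{-K})$ in $L^2$. Finally, take $\delta$ so small that $\delta'<\rho'/2$ and cut off to $|y|\le\rho'$, at negligible cost. This proves property 2. ∎
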